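# When Two-stage Linked Component Analysis Is Consistent: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Summary

Two-stage linked component analysis (2s-LCA) estimates the common, partially shared and individual signal subspaces of several data sets. We give a short proof of the consistency theorem of Chen et al. (2021), which concerns Gaussian data with a fixed design, fixed ranks, and dimension proportional to the sample sizes. One elementary matrix inequality, applied once in each stage, yields both the ranks and the subspaces. The only random matrix results cited in the proof concern pure noise. The proof needs the weakest signal variance in each data set to diverge relative to the noise variance. This follows from the assumptions of Chen et al. when the score covariances are fixed, and in every other regime in which their error bound vanishes. If the score covariances may vary arbitrarily, their statement is false. Under their assumptions, and with a slowly vanishing level in the rank selection rule, our condition is necessary as well as sufficient.

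*Some key words*: Consistency, Joint decomposition, Principal component analysis, Rank selection, Spiked covariance model.

## 1. Introduction

### 1.1. Background

When the same features are measured in several experiments, some directions of variation occur in all of the data sets, some in a few, and some in only one. Chen et al. (2021) introduced 2s-LCA to separate these directions. Its first stage runs principal component analysis (PCA) on each data set, with the rank chosen by bulk eigenvalue matching analysis (BEMA; Ke et al., 2020). Its second stage adds up the resulting projectors and extracts the shared subspaces one at a time.

### 1.2. Motivating Theorem

Theorem 1 of Chen et al. (2021) states that every estimated subspace is consistent under four assumptions, recalled in Section 3. The statement does not say how the score covariances may depend on the dimension $p$. Its proof tacitly treats their eigenvalues as constants, since it deduces convergence of eigenvectors from convergence of a sample covariance matrix.

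Some such convention is unavoidable. Take one data set with $p$ samples, unit noise variance, and signal variances $p$ and $2$. It satisfies all four assumptions, yet its signal subspace is not recovered (Example A.1). We therefore prove the theorem for fixed score covariances, and by the same argument for varying ones under an explicit condition.

### 1.3. Existing Literature

The only earlier proof that we know is the original one. It combines three cited theorems through five further lemmas. The first theorem is the consistency of BEMA, which rests on the fine spectral theory of spiked matrices (Bloemendal et al., 2016). The other two are a covariance concentration bound (Bunea & Xiao, 2015) and a Davis–Kahan theorem (Yu et al., 2015).

Sums of estimated projectors also underlie the methods studied by Feng et al. (2018), Yang & Ma (2025), Mauri et al. (2025) and Seiter et al. (2026). Those estimators differ from 2s-LCA. For a single data set, the role of diverging signal variances in the consistency of PCA is well known (Paul, 2007; Shen et al., 2016).

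Our tools are classical. Lemma 2 is a subspace form of the variational bound of Eckart (1930); see also Weinberger (1960). Comparing spiked and unspiked matrices by interlacing is a standard device. The converse in the appendix uses a block decomposition, as in Paul (2007), and the spectral measure approach of Noiry (2019).

### 1.4. Our Contribution

Each stage of 2s-LCA amounts to thresholding a positive semidefinite matrix whose quadratic form is large on one subspace and small on its orthogonal complement. This observation alone determines the selected rank and bounds the subspace error. We therefore never estimate a covariance matrix in norm, and we use none of the three theorems above. In particular, the correctness of the BEMA rank is proved here, from the two facts about pure noise on which its threshold is calibrated.

Section 2 gives the model and the estimator. Section 3 contains the whole proof, and Section 4 discusses its scope. The appendix contains the counterexample and the converse, neither of which is used in the proof.

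## 2. Models

### 2.1. Model Formulation

For $k=1,\dots,K$, let $\mathcal S_k$ be the known set of data sets that contain the $k$th signal subspace. These sets are nonempty and distinct, and their sizes $\eta_k=|\mathcal S_k|$ satisfy $\eta_1\ge\dots\ge\eta_K$. A data set that lies in no $\mathcal S_k$ plays no part and is discarded. Data set $i$ is the $p\times n_i$ matrix $Y_i$ with columns

$$
y_{ij}=\sum_{k:\,i\in\mathcal S_k}V_kf_{kij}+\epsilon_{ij}. \tag{1}
$$

Here $V_k\in\mathbb R^{p\times r_k}$, and $[V_1,\dots,V_K]$ has orthonormal columns. The scores $f_{kij}$ have covariance $\Sigma_{ki}$, and the noise has covariance $\sigma_i^2I$ with $\sigma_i>0$. Each $\Sigma_{ki}$ is nonsingular, so that the signal rank of data set $i$ is $\sum_{k:\,i\in\mathcal S_k}r_k$, as in Chen et al. (2021).

The projector onto the $k$th subspace, the signal projector of data set $i$, and the covariance of data set $i$ are

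$$
Q_k=V_kV_k^T,\qquad P_i=\sum_{k:\,i\in\mathcal S_k}Q_k,\qquad \Sigma_i=\sum_{k:\,i\in\mathcal S_k}V_k\Sigma_{ki}V_k^T+\sigma_i^2I .
$$

Limits are taken as $p\to\infty$, with the design and the ranks fixed. The other parameters may depend on $p$.

### 2.2. Model Estimation

Write $\lambda_j(A)$ for the $j$th largest eigenvalue of a symmetric matrix $A$. All projectors are orthogonal.

**First stage.** Fix a data set and omit its index. Put

$$
\hat\Sigma=YY^T/n,\qquad m=\min(n,p),\qquad \gamma_n=p/n,\qquad h_n=(1+\sqrt{\gamma_n})^2 .
$$

Let $q_j$ be the upper $j/m$ quantile of the Marchenko–Pastur law with ratio $\gamma_n$ and unit scale, conditioned to be positive. For fixed $\alpha\in(0,1/2)$, BEMA computes

$$
\hat\sigma^2=\frac{\sum_{\alpha m\le j\le(1-\alpha)m}q_j\lambda_j(\hat\Sigma)}{\sum_{\alpha m\le j\le(1-\alpha)m}q_j^2},\qquad \hat t=\hat\sigma^2(h_n+d_n).
$$

Here $d_n=t_{1-\beta}\,n^{-2/3}\gamma_n^{-1/6}(1+\sqrt{\gamma_n})^{4/3}$, and $t_{1-\beta}$ is the $1-\beta$ quantile of the Tracy–Widom law. The estimate $\hat P=\hat U\hat U^T$ projects onto the eigenvectors of $\hat\Sigma$ with eigenvalues above $\hat t$.

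Chen et al. let the level $\beta$ tend to zero at an unspecified suitable rate, which Ke et al. (2020) take to be slow. We allow any rate for which

$$
n^{2/3}d_n\to\infty,\qquad d_n=O(1). \tag{2}
$$

The first condition says exactly that $\beta\to0$. The second holds for all sufficiently slow rates.

**Second stage.** For $k=1,\dots,K$ in turn, form

$$
\hat M_k=\hat R_k\Big(\sum_{i\in\mathcal S_k}\hat P_i\Big)\hat R_k^T,\qquad \hat R_k=(I-\hat Q_{k-1})\cdots(I-\hat Q_1),\qquad \hat R_1=I. \tag{3}
$$

Let $\hat Q_k=\hat V_k\hat V_k^T$ project onto the eigenvectors of $\hat M_k$ with eigenvalues at least $c_k$. The factor $\hat R_k$ records the successive updates $\hat U_i\leftarrow(I-\hat Q_l)\hat U_i$ in Algorithm 3 of Chen et al.

To specify $c_k$, put $\kappa_k=\max_{l>k}|\mathcal S_k\cap\mathcal S_l|$, with $\kappa_K=0$. Then $\kappa_k<\eta_k$, because a later set is no larger than $\mathcal S_k$ and differs from it. We allow any fixed $c_k\in(\kappa_k,\eta_k)$.

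Chen et al. use the midpoint. We read the maximum in their Algorithm 2 as running over the subspaces not yet extracted. This gives the cutoffs $3$, $1.5$ and $0.5$ that they report for the two-way design.

## 3. Theoretical Properties

Let $\|\cdot\|$ denote the Euclidean or operator norm. For projectors of equal rank, $\|\hat P-P\|=\|\hat P(I-P)\|$ is the sine of the largest principal angle between their ranges. For projectors of unequal rank, $\|\hat P-P\|=1$. Thus convergence of $\hat V_k$ to $V_k$ *in space*, including recovery of the rank, means $\|\hat Q_k-Q_k\|\to0$.

Let $\mu_i$ and $\bar\mu_i$ be the smallest and largest eigenvalues among the score covariances of data set $i$, and put $\rho_i=\mu_i/\sigma_i^2$. The assumptions of Chen et al. (2021), for each $i$, are as follows.

**Assumption 1.** $p/n_i\to\gamma_i\in(0,\infty)$.

**Assumption 2.** $\rho_i\ge\sqrt{\gamma_i}+\tau$ for a constant $\tau>0$.

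**Assumption 3.** All score and noise vectors are independent, centred and Gaussian.

**Assumption 4.** $\operatorname{tr}(\Sigma_i)\le C\|\Sigma_i\|$ for a constant $C$.

We first quote two facts about a matrix of pure noise.

**Lemma 1** (Johnstone, 2001, Theorem 1.1; Bloemendal et al., 2014, Theorem 2.10). *Let $W=ZZ^T/n$, where $Z$ is $p\times n$ with independent standard normal entries and $p/n\to\gamma\in(0,\infty)$. For each fixed $\omega\in(0,1/2)$,*

$$
\lambda_1(W)=h_n+O_P(n^{-2/3}),\qquad \max_{\omega m\le j\le(1-\omega)m}|\lambda_j(W)-q_j|=O_P(n^{-2/3}).
$$

Both statements are weaker than the cited ones, which give a limit law in the first case and the rate $n^{-1+\varepsilon}$ in the second. The next lemma serves both stages.

**Lemma 2.** *Let $A$ be positive semidefinite, let $P$ be a projector, and let $0\le a<c<b$. Suppose that $x^TAx\ge b$ for all unit $x\in\operatorname{col}(P)$, and $x^TAx\le a$ for all unit $x\in\ker(P)$. Then the projector $\hat P$ onto the eigenvectors of $A$ with eigenvalues above $c$ has the same rank as $P$, and*

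$$
\|\hat P-P\|^2\le a/b .
$$

*Proof.* Let $r$ be the rank of $P$. By the min–max principle, $r$ eigenvalues of $A$ are at least $b$ and the others are at most $a$. Hence $\hat P$ has rank $r$, and $A-b\hat P$ is positive semidefinite. For unit $x\in\ker(P)$ this gives $b\|\hat Px\|^2\le x^TAx\le a$. Therefore $\|\hat P(I-P)\|^2\le a/b$. □

**Theorem 1.** *Consider Model (1), with $\beta$ satisfying (2). Suppose that either*

*(a) Assumptions 1–4 hold, and the score covariances are fixed or, more generally, $\bar\mu_i/\mu_i=o(p)$ for all $i$; or*

*(b) Assumptions 1 and 3 hold, and $\rho_i\to\infty$ for all $i$.*

*Then*

$$
\hat V_k\xrightarrow[\text{in space}]{P}V_k\quad\text{for all }k .
$$

*Proof.* Assumption 4 gives $p\sigma_i^2\le C(\bar\mu_i+\sigma_i^2)$, so $\rho_i\ge(p/C-1)\mu_i/\bar\mu_i$. Thus (a) implies (b), which we now assume.

*First stage.* Fix a data set and omit its index. Rescaling the data does not change $\hat P$, so take $\sigma=1$. Write $P=UU^T$, where $U$ has $r$ orthonormal columns. Also write $\hat\Sigma=\Sigma^{1/2}W\Sigma^{1/2}$, with $W$ as in Lemma 1 and $Z=\Sigma^{-1/2}Y$.

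The matrix $\Sigma^{1/2}$ fixes every vector of $\ker(P)$. It maps $\operatorname{col}(P)$ into itself, multiplying lengths there by at least $\sqrt\rho$. Moreover, $U^TWU\to I_r$ in probability by the law of large numbers. Hence, for unit vectors $x$,

$$
x^T\hat\Sigma x=x^TWx\le\lambda_1(W)\ \text{ on }\ker(P),\qquad x^T\hat\Sigma x\ge\rho/2\ \text{ on }\operatorname{col}(P), \tag{4}
$$

where the second bound holds with probability tending to one.

We next show that $\hat t$ falls between these two bounds. The quadratic forms of $\hat\Sigma$ and $W$ agree on a subspace of codimension $r$, so Cauchy interlacing gives

$$
\lambda_{j+r}(W)\le\lambda_j(\hat\Sigma)\le\lambda_{j-r}(W)\qquad(r<j\le p-r).
$$

For large $n$, the quantiles $q_j$ with $\alpha m/2\le j\le(1-\alpha/2)m$ lie in a fixed compact subinterval of $((1-\sqrt\gamma)^2,(1+\sqrt\gamma)^2)$. On that subinterval the Marchenko–Pastur densities are uniformly bounded below. These quantiles are therefore bounded away from zero and have spacings $O(1/n)$.

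Lemma 1 with $\omega=\alpha/2$ now gives $\lambda_j(\hat\Sigma)/q_j=1+O_P(n^{-2/3})$, uniformly for $\alpha m\le j\le(1-\alpha)m$. Since $\hat\sigma^2$ is a weighted average of these ratios and $d_n=O(1)$,

$$
\hat t=h_n+d_n+O_P(n^{-2/3})=\lambda_1(W)+d_n+O_P(n^{-2/3}). \tag{5}
$$

By (2) and $\rho\to\infty$, it follows that $\lambda_1(W)<\hat t<\rho/2$ with probability tending to one. When this and (4) hold, Lemma 2 gives

$$
\|\hat P-P\|^2\le2\lambda_1(W)/\rho=o_P(1).
$$

*Second stage.* We use induction on $k$. Suppose that $\|\hat Q_l-Q_l\|=o_P(1)$ for all $l<k$, which is vacuous for $k=1$. The $Q_l$ are mutually orthogonal, so removing all hats in (3) gives

$$
M_k=\eta_kQ_k+\sum_{l>k}|\mathcal S_k\cap\mathcal S_l|\,Q_l .
$$

Projectors have norm at most one, so removing the hats one at a time shows that

$$
\delta:=\|\hat M_k-M_k\|\le\sum_{i\in\mathcal S_k}\|\hat P_i-P_i\|+2\eta_k\sum_{l<k}\|\hat Q_l-Q_l\|=o_P(1).
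$$

For the same reason $\|\hat M_k\|\le\eta_k$, so $A=\eta_kI-\hat M_k$ is positive semidefinite. On unit vectors, its quadratic form is at most $\delta$ on $\operatorname{col}(Q_k)$ and at least $\eta_k-\kappa_k-\delta$ on $\ker(Q_k)$.

With probability tending to one, $\eta_k-c_k$ lies strictly between these two bounds. The projector onto the eigenvectors of $A$ with eigenvalues above $\eta_k-c_k$ is $I-\hat Q_k$. On that event, Lemma 2 with $P=I-Q_k$ gives

$$
\|\hat Q_k-Q_k\|^2\le\frac{\delta}{\eta_k-\kappa_k-\delta}=o_P(1),
$$

and the induction is complete. □

## 4. Discussion

Case (a) of Theorem 1 contains every case reached by the original argument. That argument bounds the first-stage error by a multiple of $\|\Sigma_i\|(\log n_i/n_i)^{1/2}/\mu_i$, which vanishes only if $\bar\mu_i/\mu_i=o\{(p/\log p)^{1/2}\}$. Case (a) also covers score variances that are all of order $p$, the scaling in the simulations of Chen et al. (2021).

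Case (b) cannot be improved under their assumptions when $\beta\to0$ slowly enough that $d_n\to0$. By Proposition A.1, consistency then holds if and only if every $\rho_i$ diverges. For such rates, Theorem 1 proves every true instance of the original statement in Model (1), however the score covariances vary.

The rates in Lemma 1 serve only to accommodate a slowly vanishing $\beta$. If $\beta$ is chosen so that $d_n$ stays between two positive constants, errors of order $o_P(1)$ suffice in (5). The proof then needs only the law of Marchenko & Pastur (1967) and the limit $\lambda_1(W)\to(1+\sqrt\gamma)^2$ of Geman (1980).

## Appendix

### Technical Details on Sharpness

Limits of random quantities below are in probability.

**Example A.1.** Take one data set with $K=1$, $r_1=2$, $n=p$, $\sigma=1$ and

$$
\Sigma=\operatorname{diag}(p+1,3,1,\dots,1).
$$

Assumptions 1–4 hold with $\gamma=\tau=1$ and $C=2$. We show that $\hat Q_1=\hat P$ is inconsistent for every choice of $\beta$.

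Suppose that $\delta=\|\hat P-P\|\to0$. With probability tending to one, $\hat P$ then projects onto the top two eigenvectors of $\hat\Sigma$. For the second coordinate vector $v$,

$$
(I-P)\hat\Sigma v=(\hat P-P)\hat\Sigma v+\hat\Sigma(I-\hat P)(P-\hat P)v .
$$

Hence $\|(I-P)\hat\Sigma v\|\le\delta\{\|\hat\Sigma v\|+\lambda_3(\hat\Sigma)\}$ on that event. By the first part of (4), $\lambda_3(\hat\Sigma)\le\lambda_1(W)=O_P(1)$.

Given the second row of $Y$, the entries $\hat\Sigma_{j2}$ with $j\ne2$ are independent $N(0,\Sigma_{jj}\hat\Sigma_{22}/n)$, and $\hat\Sigma_{22}\to3$. Thus $\|\hat\Sigma v\|=O_P(1)$ and $\|(I-P)\hat\Sigma v\|^2\to3$, a contradiction.

**Proposition A.1.** *Consider Model (1) under Assumptions 1–3. Suppose that (2) holds with $d_n\to0$ for every data set. If $\|\hat Q_k-Q_k\|\to0$ for all $k$, then $\rho_i\to\infty$ for all $i$.*

*Proof.* Put $N=I-\sum_kQ_k$. By hypothesis, $N\hat R_k=N+o_P(1)$ and $\hat R_k^TQ_k=Q_k+o_P(1)$ in operator norm. Since $\hat M_k$ is bounded and commutes with $\hat Q_k$,

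$$
\sum_{i\in\mathcal S_k}N\hat P_iQ_k=N\hat M_kQ_k+o_P(1)=N\hat Q_k\hat M_k+o_P(1)=o_P(1).
$$

Replacing one $Y_i$ by $(I-2N)Y_i$ preserves the joint law of the data. It changes the sign of the $i$th summand and leaves the others unchanged. Subtracting the two sums shows that each summand is $o_P(1)$. Summing over the $k$ with $i\in\mathcal S_k$ gives

$$
\|N\hat P_iP_i\|\to0\quad\text{for every }i. \tag{6}
$$

Now fix $i$, omit it, and take $\sigma=1$. Suppose that $\rho$ does not diverge. By Assumption 2, we can pass to a subsequence along which $1+\rho\to\ell\in(1+\sqrt\gamma,\infty)$.

Let the columns of $E$ be orthonormal eigenvectors of $\Sigma$ spanning $\ker(N)$, with diagonal eigenvalue matrix $\Lambda$. Choose the first column $v\in\operatorname{col}(P)$ to have eigenvalue $1+\rho$. Then $E^TY=\Lambda^{1/2}Z_1$, where $Z_1$ is standard Gaussian, has a fixed number of rows, and is independent of $B=Y^TNY/n$. For $\operatorname{Im}z>0$, the Schur complement formula gives

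$$
E^T(\hat\Sigma-zI)^{-1}E=-z^{-1}\Lambda^{-1/2}\big\{\Lambda^{-1}+n^{-1}Z_1(B-zI)^{-1}Z_1^T\big\}^{-1}\Lambda^{-1/2}.
$$

Given $B$, the second term in braces has mean $n^{-1}\operatorname{tr}\{(B-zI)^{-1}\}I$ and entrywise variances $O(1/n)$. By the Marchenko–Pastur theorem, it therefore tends to $s(z)I$, where

$$
s(z)=\frac{\gamma-1-z+\sqrt{(z-h_-)(z-h_+)}}{2z},\qquad h_\pm=(1\pm\sqrt\gamma)^2,
$$

is the Stieltjes transform of the limiting spectral law of $B$. We have $\|\Lambda^{-1/2}\|\le1$ and $\|\{\Lambda^{-1}+s(z)I\}^{-1}\|\le1/\operatorname{Im}s(z)$. So, with $e_1$ the first coordinate vector,

$$
E^T(\hat\Sigma-zI)^{-1}v\to g(z)e_1,\qquad g(z)=-\frac1{z\{1+\ell s(z)\}}. \tag{7}
$$

Taking expectations in the first coordinate shows that $g$ is a pointwise limit of Stieltjes transforms of probability measures on $[0,\infty)$. Also $zg(z)\to-1$ at infinity, so $g$ is itself the transform of such a measure $\nu$.

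The boundary values of $s$ have positive imaginary part on $(h_-,h_+)$. On $[h_+,\infty)$ they increase from $-1/(1+\sqrt\gamma)$ to $0$. Since $\ell>1+\sqrt\gamma$, the function $g$ has positive imaginary part on $(h_-,h_+)$, a finite limit at $h_+$, and a pole beyond $h_+$. By Stieltjes inversion,

$$
\nu(\{h_+\})=0,\qquad \theta:=\nu((h_+,\infty))\in(0,1).
$$

The functions $x\mapsto(x-z)^{-1}$ with nonreal $z$ span a dense subspace of the continuous functions vanishing at infinity. Hence (7) and its complex conjugate give $E^Tf(\hat\Sigma)v\to(\int f\,d\nu)e_1$ for every such function $f$.

Choose such an $f$ with values in $[0,1]$, equal to $1$ on $[0,h_+-\varepsilon]$ and to $0$ on $[h_++\varepsilon,\infty)$. The derivation of (5) did not use $\rho\to\infty$, so $\hat t\to h_+$. With probability tending to one, $f$ therefore agrees with the indicator of $[0,\hat t]$ at all nonnegative points farther than $\varepsilon$ from $h_+$. It follows that

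$$
\|\{I-\hat P-f(\hat\Sigma)\}v\|^2\le\nu([h_+-2\varepsilon,h_++2\varepsilon])+o_P(1).
$$

Letting $\varepsilon\downarrow0$ gives $E^T\hat Pv\to\theta e_1$. Finally, $N=I-EE^T$, so

$$
\|N\hat Pv\|^2=v^T\hat Pv-\|E^T\hat Pv\|^2\to\theta-\theta^2>0 .
$$

This contradicts (6). □
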